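\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On Optimal Retention-Aware Caching with Homogeneous User Mobility:\\ A Short Proof by Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content stored in a vehicle saves downloads from the network, but keeping it there has a price. Ahani and Yuan formulated this trade-off for equal content sizes, equal cache sizes, a common Poisson contact rate, time-invariant demand, and a storage price that increases over time. Their main theorem states that a dynamic programming algorithm finds the global optimum in time polynomial in the numbers of requesters, contents, helpers, and time slots. We give a short, self-contained proof of this theorem in the same model. The key observation is that one ranking of the copies of the contents, by marginal gain, is valid in every time slot. The proof covers arbitrary tie-breaking in the algorithm, and it applies whether or not the number of copies of a content is allowed to grow over time. It also yields an explicit optimal solution that requires no dynamic programming.
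\end{abstract}

\section{Introduction}

Vehicles that cache contents can serve one another on the road and thereby relieve the backhaul. When storage is charged by the time slot, a caching policy has to decide how many copies of each content to place and when to discard each copy. Shukla and Abouzeid~\cite{Shukla2017} introduced proactive caching with such retention costs, and the work in~\cite{Shukla2017Hold} added multi-path routing. The study in~\cite{Deng2018} addressed cost-optimal caching for mobile users without a storage cost. Ahani and Yuan~\cite{AhaniYuan} brought the two aspects together in the Proactive Retention-Aware Caching Optimization (PRACO) problem.

The main result of~\cite{AhaniYuan}, its Theorem~4, is that a dynamic programming (DP) algorithm solves PRACO in polynomial time. The proof there, which is the only earlier one we know of, rests on three lemmas. The first compares the best numbers of copies of a content in different slots. The second justifies a greedy rule for every initial number of copies, by an exchange argument over intervals of slots with several cases. The third verifies the DP recursion.

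For a single slot, the problem is classical. Allocating identical resource units in order of marginal gain goes back to Gross~\cite{Gross1956}, and to denBroeder, Ellison, and Emerling~\cite{denBroeder1959} for the exponential objective that appears here; see also Fox~\cite{Fox1966}. Reich and Chaintreau~\cite{Reich2009} used the method to place replicas in opportunistic networks with homogeneous contacts. We borrow this idea. What we add is the observation that the storage price shifts all marginal gains by the same amount, so that one ranking solves all slots of PRACO, and that the greedy rule of~\cite{AhaniYuan} follows this ranking. Within the homogeneous model of~\cite{AhaniYuan}, recalled in Section~\ref{sec:model}, this leads to two contributions.

\begin{itemize}
\item We prove the theorem of~\cite{AhaniYuan}, for the same algorithm and within the same time bound, from a telescoping identity and one short lemma. No exchange argument is needed, and the greedy rule is analyzed for just one initial allocation.
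\item The lemma also gives an explicit optimum: select the copies of largest gain that fit in the caches, and hold each of them as long as its gain exceeds the storage price. With $C$ contents, $R$ requesters, $H$ helpers, and $T$ slots, this takes $O(C(R+H+T))$ operations.
\end{itemize}

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}

There are $C$ contents of unit size, $R$ requesting vehicles, and $H$ helper vehicles. A helper can store $s$ contents, so the total capacity is $S=sH$. As in~\cite{AhaniYuan}, we take $s\le C$; replacing a larger $s$ by $C$ does not change the problem below.

Time is divided into $T$ slots of length $\delta$. In every slot, requester $r$ asks for content $c$ with probability $w_{rc}$. It meets each helper according to an independent Poisson process of rate $\lambda$, and turns to the server if it meets no helper storing $c$ during the slot. Let
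\[
W_c=\sum_{r=1}^{R}w_{rc}\ge 0,\qquad q=e^{-\lambda\delta}\in(0,1].
\]

\subsection{Cost Model}

If $h$ helpers store content $c$, the expected number of downloads of $c$ from the server in one slot is $W_cq^h$. Storing one copy in slot $t$ has the price $\pi_t=\alpha f(t)$, where $\alpha\ge0$ is a weight and $f$ is increasing. We only use
\begin{equation}
\label{eq:prices}
\pi_1\le\pi_2\le\dots\le\pi_T .
\end{equation}
The cost of content $c$ in slot $t$ is therefore
\begin{equation}
\Delta_{ct}(h)=W_cq^h+\pi_th .
\end{equation}

\subsection{Problem Formulation}

The allocations that fit in the caches form the set
\[
\mathcal{X}=\Big\{\bm{h}\in\{0,1,\dots,H\}^C:\ \sum_{c=1}^{C}h_c\le S\Big\}.
\]
A \emph{schedule} is a $C\times T$ matrix $\bm{x}$, where $x_{ct}$ counts the helpers that store $c$ in slot $t$. PRACO is the problem
\begin{subequations}
\label{eq:praco}
\begin{align}
\min_{\bm{x}}\quad&\sum_{t=1}^{T}\sum_{c=1}^{C}\Delta_{ct}(x_{ct})\\
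\text{s.t.}\quad&(x_{1t},\dots,x_{Ct})\in\mathcal{X},\quad t=1,\dots,T.
\end{align}
\end{subequations}
We call a schedule \emph{monotone} if $x_{c1}\ge\dots\ge x_{cT}$ for all $c$. Formulation~\eqref{eq:praco} does not impose this, although it is needed when the caches are filled only once. The optimum that we obtain is monotone, so it solves both versions of the problem.

Running time is measured as in~\cite{AhaniYuan}. Arithmetic operations, comparisons, and evaluations of $f$ and of the exponential have unit cost, and polynomial means polynomial in $R$, $C$, $H$, and $T$.

\section{Problem Analysis}
\label{sec:analysis}

The greedy rule of~\cite{AhaniYuan} extends an initial number $x_{c1}$ to the later slots by choosing
\begin{equation}
\label{eq:greedy}
x_{ct}\in\argmin_{h\in\{0,\dots,x_{c(t-1)}\}}\Delta_{ct}(h),\qquad t=2,\dots,T,
\end{equation}
with ties broken arbitrarily. A \emph{greedy schedule from} $\bm{h}\in\mathcal{X}$ has first column $\bm{h}$ and obeys~\eqref{eq:greedy} in every row. It is monotone by construction, and hence feasible. We show that for a suitable $\bm{h}$ it is also optimal.

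For $1\le j\le H$, call the pair $(c,j)$ the $j$th \emph{copy} of content $c$. We say that a schedule \emph{stores} this copy in slot $t$ if $j\le x_{ct}$. The \emph{gain} of the copy is
\[
g_{cj}=W_c(1-q)q^{j-1},
\]
which is non-increasing in $j$, and its \emph{profit} in slot $t$ is $g_{cj}-\pi_t$. By telescoping,
\begin{equation}
\label{eq:identity}
\Delta_{ct}(h)=W_c-\sum_{j=1}^{h}(g_{cj}-\pi_t).
\end{equation}
Thus, minimizing cost means maximizing the total profit of the stored copies.

Rank all $CH$ copies by decreasing gain, breaking ties by smaller $j$ and then by smaller $c$. Let $\mathcal{A}$ be the set of the first $S$ copies, and let
\[
\hat h_c=\big|\{j:\ (c,j)\in\mathcal{A},\ g_{cj}>\pi_1\}\big|.
\]
Since $|\mathcal{A}|=S$, we have $\hat{\bm{h}}\in\mathcal{X}$.

\begin{lemma}
\label{lem:ranking}
Under~\eqref{eq:prices}, every greedy schedule from $\hat{\bm{h}}$ is a global optimum of PRACO.
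\end{lemma}

\begin{proof}
We claim that in every slot $t$:
\begin{itemize}
\item[$(*)$] The stored copies belong to $\mathcal{A}$. They include every copy in $\mathcal{A}$ of positive profit, and no copy of negative profit.
\end{itemize}
The ranking lists the copies of each content in the order of $j$. Hence the copies counted by $\hat h_c$ are $(c,1),\dots,(c,\hat h_c)$, and $(*)$ holds for $t=1$.

Suppose that $(*)$ holds for $t-1$. By~\eqref{eq:prices}, a copy in $\mathcal{A}$ of positive profit in slot $t$ had positive profit in slot $t-1$, so it was stored then. By~\eqref{eq:identity}, rule~\eqref{eq:greedy} keeps a most profitable prefix of the stored copies of each content. As profits are non-increasing in $j$, such a prefix contains all those of positive profit and none of negative profit. This proves $(*)$ for $t$.

By $(*)$, the total profit in slot $t$ is
\[
\sum_{(c,j)\in\mathcal{A}}\max\{g_{cj}-\pi_t,\,0\}.
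\]
By the choice of $\mathcal{A}$, this is the sum of the $S$ largest of the $CH$ non-negative numbers $\max\{g_{cj}-\pi_t,0\}$. A feasible schedule stores at most $S$ copies in slot $t$, so it cannot earn more in that slot. Summing over $t$ completes the proof.
\end{proof}

\section{The Overall Algorithm and Optimality}

\subsection{Dynamic Programming}

The method of~\cite{AhaniYuan} has two stages. The first (Algorithm~1 there) runs~\eqref{eq:greedy} for each content $c$ and each initial number $h\in\{0,\dots,H\}$. Denote the resulting row by $\bm{u}_c(h)$, and its cost over the $T$ slots by $z_c(h)$. The second stage (Algorithm~2 there) evaluates the recursion
\begin{equation}
\label{eq:dp}
a(k,i)=\min_{h\in\{0,\dots,\min\{i,H\}\}}\{z_k(h)+a(k-1,i-h)\},
\end{equation}
with $a(0,i)=0$, and recovers the initial numbers by backtracking from $a(C,S)$.\footnote{The objective displayed as (7a) in~\cite{AhaniYuan} multiplies $z_c(x_c)$ by an additional factor $x_c$. The recursion and the pseudocode there do not, and we follow them.}

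\subsection{Algorithm Description and Optimality}

Algorithm~\ref{alg:dp} collects both stages. It returns the selected initial numbers together with their greedy extensions.

\begin{algorithm}
\caption{The DP algorithm of Ahani and Yuan~\cite{AhaniYuan}}
\label{alg:dp}
\begin{algorithmic}[1]
\FOR{$c=1,\dots,C$ and $h=0,\dots,H$}
\STATE compute $\bm{u}_c(h)$ and $z_c(h)$ using~\eqref{eq:greedy}
\ENDFOR
\FOR{$k=1,\dots,C$ and $i=0,\dots,S$}
\STATE compute $a(k,i)$ and any minimizer $b(k,i)$ in~\eqref{eq:dp}
\ENDFOR
\STATE $i\leftarrow S$
\FOR{$k=C,\dots,1$}
\STATE $h^*_k\leftarrow b(k,i)$;\quad $i\leftarrow i-h^*_k$
\ENDFOR
\RETURN the schedule with rows $\bm{u}_1(h^*_1),\dots,\bm{u}_C(h^*_C)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{cf.~\cite[Theorem~4]{AhaniYuan}}]
\label{thm:main}
Under~\eqref{eq:prices}, and with any tie-breaking, Algorithm~\ref{alg:dp} returns a monotone schedule that is a global optimum of PRACO. It uses $O(CR+CH^2T+C^2H^2)$ operations.
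\end{theorem}

\begin{proof}
Expanding~\eqref{eq:dp} from $k=C$ down to $k=1$ gives nested minima over the ranges $0\le h_k\le\min\{S-\sum_{c>k}h_c,\,H\}$. These ranges describe exactly $\mathcal{X}$. Therefore
\[
a(C,S)=\min_{\bm{h}\in\mathcal{X}}\sum_{c=1}^{C}z_c(h_c)\le\sum_{c=1}^{C}z_c(\hat h_c).
\]
Backtracking attains each of the nested minima, so the output is a greedy schedule from $\bm{h}^*\in\mathcal{X}$ of cost $a(C,S)$. In particular, it is monotone and feasible. The right-hand side is the cost of a greedy schedule from $\hat{\bm{h}}$, which is the optimal cost by Lemma~\ref{lem:ranking}. Hence the output is optimal.

Computing all $W_c$ and $\Delta_{ct}(h)$ takes $O(CR+CHT)$ operations. Each of the $C(H+1)$ greedy rows takes $O(HT)$. Each of the $C(S+1)$ entries of~\eqref{eq:dp} takes $O(H)$, and $S\le CH$. Adding these gives the bound.
\end{proof}

This bound lies within the bound $O(\max\{H^2C^2,CH^2T,CTHR\})$ of~\cite{AhaniYuan}, so the proof of their theorem is complete. Since Lemma~\ref{lem:ranking} identifies an optimal initial allocation, the search performed by the DP can in fact be skipped.

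\begin{corollary}
\label{cor:explicit}
Under~\eqref{eq:prices}, the schedule
\begin{equation}
\label{eq:explicit}
\hat x_{ct}=\big|\{j:\ (c,j)\in\mathcal{A},\ g_{cj}>\pi_t\}\big|
\end{equation}
is a monotone global optimum of PRACO, and it can be computed with $O(C(R+H+T))$ operations.
\end{corollary}

\begin{proof}
The smallest minimizer in~\eqref{eq:greedy} keeps exactly the stored copies of positive profit. Thus~\eqref{eq:explicit} is a greedy schedule from $\hat{\bm{h}}$, and Lemma~\ref{lem:ranking} applies.

The gains take $O(CR+CH)$ operations. The element of any prescribed rank among $n$ totally ordered elements can be found in $O(n)$ operations~\cite{Blum1973}, so $\mathcal{A}$ and $\hat{\bm{h}}$ take $O(CH)$. For each $c$, start with $j=\hat h_c$. In each successive slot $t$, decrease $j$ while $j>0$ and $g_{cj}\le\pi_t$, and then set $\hat x_{ct}=j$. This takes $O(H+T)$ operations per content.
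\end{proof}

\section{Performance Evaluation}

Schedule~\eqref{eq:explicit} and Algorithm~\ref{alg:dp} attain the same cost, so the cost comparisons with popular caching and random caching reported in~\cite{AhaniYuan} apply to both. We report no new simulations, and instead give two examples that can be checked by hand.

The first illustrates the ranking. Let $C=H=S=3$, $T=4$, $q=1/2$, $(W_1,W_2,W_3)=(16,6,2)$, and $\pi_t=0.4t^2$. The gains of the three contents are
\[
(8,\,4,\,2),\qquad(3,\,1.5,\,0.75),\qquad(1,\,0.5,\,0.25),
\]
so $\mathcal{A}$ consists of the copies with gains $8$, $4$, and $3$. At the prices $0.4$, $1.6$, $3.6$, and $6.4$, these copies are held for four, three, and two slots, respectively. The optimal allocations are $(2,1,0)$, $(2,1,0)$, $(2,0,0)$, and $(1,0,0)$, with total cost $65.6$.

The second explains why the proof uses diminishing gains. Lemma~1 of~\cite{AhaniYuan} derives monotonicity from increasing prices alone, but it treats one content at a time, without the shared capacity. With that capacity, increasing prices do not suffice. Let $C=H=S=T=2$ and $(\pi_1,\pi_2)=(1,3)$. Leaving the Poisson model, let the downloading costs with $0$, $1$, and $2$ helpers be $6,6,0$ for the first content and $4,0,0$ for the second. The slot costs of the six allocations are as follows.
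\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|cccccc}
$\bm{h}$ & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(2,0)$ & $(1,1)$ & $(0,2)$\\
\hline
$t=1$ & 10 & 11 & 7 & \textbf{6} & 8 & 8\\
$t=2$ & 10 & 13 & \textbf{9} & 10 & 12 & 12
\end{tabular}
\end{center}
The unique optimum is $(2,0)$ followed by $(0,1)$, which is not monotone. Hence, passing from the best monotone schedule to the optimum of~\eqref{eq:praco} requires some property of the downloading cost. For PRACO, Lemma~\ref{lem:ranking} includes this step, because it compares against all feasible schedules.

\section{Conclusions}

In PRACO, the storage price determines how many copies are worth holding, but not the order in which they are preferred. This fact gives a short proof that the algorithm of Ahani and Yuan is globally optimal and runs in polynomial time, together with a faster explicit solution. The argument relies on equal content and cache sizes, a common contact rate, time-invariant demand, and a non-decreasing price shared by all contents. It does not address the heterogeneous models proposed as future work in~\cite{AhaniYuan}.

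\end{document}
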